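\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thrm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\rd}{\mathrm d}
\newcommand{\rE}{\mathrm E}
\newcommand{\R}{\mathbb R}
\newcommand{\ID}{\mathrm{ID}}
\newcommand{\TS}{\mathrm{TS}_\alpha}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}

\title{On Sharp Rates in $L^p$ for Approximations of Subordinators by Randomly Stopped L\'evy Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subordinator can be approximated by using it as the stopping time of an independent L\'evy process, rescaled by a small parameter $a$. Poisson mixtures are the basic example. For L\'evy processes with positive mean and finite variance, we study the $L^p$ distance between the two distribution functions, $p\in[1,\infty]$. If a subordinator, or a difference of two independent ones, has a finite moment of order $1/2$ and a density in $L^p$ (in $C_0$ when $p=\infty$), then the distance is $o(a^{1/2})$. This improves the rates of Grabchak and Saba under weaker assumptions, and it is best possible even under their assumptions. In the one-sided case we give a necessary and sufficient condition for the rate $\mathcal O(a)$. For tempered stable distributions of index $\alpha\in(0,1)$ with a finite mean, the distance is asymptotic to $c_pa$ with an explicit $c_p>0$. For the Kolmogorov metric this holds without the assumption on the mean.
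\end{abstract}

\section{Introduction}

A subordinator is an infinitely divisible distribution on $[0,\infty)$, taken here without drift. If $X$ has such a distribution and $Z$ is an independent Poisson process with rate $1$, then the scaled Poisson mixture $aZ(X/a)$ is a lattice approximation of $X$. Motivated by tick sizes in finance and by the simulation of tempered stable (TS) distributions, Grabchak and Saba \cite{GS} studied the more general approximation of $X=X^+-X^-$ by
\begin{equation}\label{eq:Ya}
Y_a=aZ^+\big(X^+/(a\gamma)\big)-aZ^-\big(X^-/(a\gamma)\big).
\end{equation}
Here $X^\pm$ are subordinators, $Z^\pm$ are copies of a L\'evy process with mean $\gamma>0$ and finite variance, and all four are independent.

Let $F$ and $F_a$ be the cdfs of $X$ and $Y_a$. The main result of \cite{GS} assumes that $X$ has a finite mean and an integrable characteristic function. It gives $\|F_a-F\|_\infty=\mathcal O(a^{1/2})$ and $\|F_a-F\|_p=\mathcal O(a^{1/(2p)})$ for finite $p$, where $p<2$ also requires a finite variance. For TS distributions of index $\alpha$, under the same moment conditions, the exponents become $1/(2-\alpha)$ and $1/(p(2-\alpha))$.

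We find the sharp rates in both settings. Under the general assumptions of \cite{GS}, and under much weaker ones, the rate is $o(a^{1/2})$ for every $p\in[1,\infty]$, and no faster rate holds throughout their class. For the TS distributions that they consider, $\|F_a-F\|_p\sim c_pa$ for every $p$, with an explicit $c_p>0$. The second statement comes from an exact formula for $F_a-F$. That formula also leads to a characterization of the nonnegative random variables $X$ for which the rate is $\mathcal O(a)$.

The closest work besides \cite{GS} concerns one-sided Poisson mixtures in the Kolmogorov metric. Adell and de la Cal \cite{AC93} represented $F_a$ through a gamma-type operator, and in \cite{AC94} they found the exact order $a^{\beta\wedge1}$ for the gamma distribution with shape $\beta$. Their representation gives bounds of order $a$ for suitably smooth densities; see also Sang\"uesa \cite{San08,San10}. So in that special case an upper bound of order $a$ is not new. For mixed Poisson random sums, Berry--Esseen type bounds appear in \cite{KS}, bounds in Zolotarev metrics in \cite{KZ}, and bounds for generalized gamma mixing distributions in \cite{ST}. Our results cover all $p\in[1,\infty]$ and all nondeterministic L\'evy processes with positive mean and finite variance.

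Section \ref{sec:back} collects the background and Section \ref{sec:main} states the results. Section \ref{sec:pois} describes the consequences for Poisson mixtures and simulation. The proofs are in Section \ref{sec:proofs}, and Section \ref{sec:ext} treats less regular distributions.

We use the following notation. For $p\in[1,\infty]$, $q$ is the conjugate exponent. We set $\cB_p=L^p(\R)$ for $p<\infty$, and $\cB_\infty=C_0(\R)$, the continuous functions that vanish at infinity. In each $\cB_p$, translation is continuous and the space $C_c^\infty$ of smooth compactly supported functions on $\R$ is dense. Fourier transforms are $\hat\mu(s)=\int e^{isx}\mu(\rd x)$, and $\|\Lambda\|$ is the total variation of a signed measure $\Lambda$. The symbols $\wedge$, $\vee$ and $\{x\}$ stand for minimum, maximum and fractional part.

\section{Background}\label{sec:back}

Let $M$ be a measure on $\R\setminus\{0\}$ with $\int(|x|\wedge1)M(\rd x)<\infty$. As in \cite{GS}, $\mu=\ID_0(M)$ means that
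$$
\hat\mu(s)=\exp\left\{\int\left(e^{isx}-1\right)M(\rd x)\right\}.
$$
Then $\mu$ is the distribution of $X=X^+-X^-$, where $X^\pm$ are independent subordinators whose L\'evy measures $M^\pm$ are the positive part and the reflected negative part of $M$. We put
$$
S=X^++X^-,\qquad m_1=\int|x|M(\rd x)=\rE[S],\qquad r_0=\int|\hat\mu(s)|\rd s .
$$
By Corollary 25.8 in \cite{Sato}, the quantities $\rE|X|^{1/2}$, $\rE\sqrt S$ and $\int_{|x|>1}|x|^{1/2}M(\rd x)$ are finite or infinite together. For a subordinator, differentiating the Laplace transform gives the classical identity
\begin{equation}\label{eq:sizebias}
x\mu(\rd x)=\mu*\big(xM(\rd x)\big),
\end{equation}
which needs no moment assumption.

Two classes with $M(\rd x)=k(x)|x|^{-1}\rd x$ will be important. The distribution $\mu$ is self-decomposable if $k$ is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. It is the TS distribution $\TS(g,\eta_-,\eta_+)$ if
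$$
k(x)=\left(\eta_-1_{[x<0]}+\eta_+1_{[x>0]}\right)g(x)|x|^{-\alpha},
$$
where $\alpha\in(0,1)$, $\eta_\pm\ge0$, $\eta_-+\eta_+>0$, and $g\ge0$ is a bounded Borel function with $g(x)\to1$ as $x\to0$.

Throughout, $Z$ is a L\'evy process with
$$
\gamma=\rE[Z(1)]>0,\qquad \zeta_2=\mathrm{Var}(Z(1))\in(0,\infty),\qquad \sigma^2:=\zeta_2/\gamma .
$$
Unlike in \cite{GS}, it may have a drift or infinite variation. Its \emph{span} $d$ is the largest positive number such that $Z(t)\in d\mathbb Z$ a.s.\ for all $t$, and $d=0$ if there is none. Kolmogorov's formula reads $\log\rE e^{isZ(1)}=is\gamma+\zeta_2\int(e^{isz}-1-isz)z^{-2}\Pi(\rd z)$ for a probability measure $\Pi$. By Taylor's formula,
\begin{equation}\label{eq:xi}
\log\rE e^{isZ(1)}=is\gamma-\tfrac12\zeta_2s^2\,\rE e^{is\xi},
\end{equation}
where $\xi$ is the product of a variable with distribution $\Pi$ and an independent variable with pdf $2(1-x)$ on $(0,1)$. This $\xi$ is the increment in the zero-bias transformation of an infinitely divisible law; see \cite{GR,AH}. We take it independent of everything else.

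We use the following classical results.
\begin{itemize}
\item \emph{The renewal theorem} (\cite[Section XI.9]{Feller}, \cite[Section 24]{Spitzer}). Let $U$ be the renewal measure of a random walk on $\R$ whose steps have mean $1$. Then $\sup_yU([y,y+1])<\infty$. If the steps are nonarithmetic, then $U(y+I)\to|I|$ as $y\to\infty$ for every bounded interval $I$. If they are arithmetic with span $d$, then the mass of $U$ at $nd$ tends to $d$ as $n\to\infty$.
\item \emph{Bernstein's inequality} (\cite[Chapter 11]{Boas}). If $u\in L^1$ and $\hat u$ vanishes outside $[-T,T]$, then $\|u'\|_p\le T\|u\|_p$ for all $p\in[1,\infty]$.
\item \emph{Wiener's theorem} (\cite[Chapter 9]{Rudin}). If $f\in L^1$, $\hat f$ has no zeros, $u\in L^\infty$ and $f*u=0$, then $u=0$ a.e.
\item \emph{Hardy's inequality.} For $p\in(1,\infty]$, the map $u\mapsto x^{-1}\int_0^xu$ has norm at most $q$ on $L^p(0,\infty)$.
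\end{itemize}

\section{Main Results}\label{sec:main}

Let $Y_a$ be as in \eqref{eq:Ya}, with $Z^\pm$ copies of $Z$, and let $\mu_a$ be its distribution. Define
$$
\omega_p(h)=\|F(\cdot+h)-F\|_p,\qquad h\ge0 .
$$
This function is nondecreasing and subadditive. We always have $\omega_p(h)\le h^{1/p}$, and $\omega_p(h)\le h\|f\|_p$ if $\mu$ has a pdf $f$.

\begin{thrm}\label{thrm:gen}
Let $\mu=\ID_0(M)$ with $\rE|X|^{1/2}<\infty$, and let $p\in[1,\infty]$. For every $a>0$,
$$
\|F_a-F\|_p\le C\,\omega_p\left(\sigma\sqrt a\;\rE\sqrt S\right),
$$
where $C$ is an absolute constant. If, in addition, $\mu$ has a pdf in $\cB_p$, then $\|F_a-F\|_p=o(a^{1/2})$ as $a\downarrow0$.
\end{thrm}

For $p=1$ the inequality is elementary; see \eqref{eq:L1} below. Now suppose that $r_0$ and $m_1$ are finite, as in Theorem 1 of \cite{GS}. Then $\mu$ has a pdf in $C_0$ that is bounded by $r_0/(2\pi)$. Hence, for every $p\in[1,\infty]$,
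$$
\|F_a-F\|_p\le C\,r_0^{1-1/p}\sqrt{a\,m_1\zeta_2/\gamma}\qquad\text{and}\qquad\|F_a-F\|_p=o(a^{1/2}).
$$
The exponent no longer deteriorates with $p$, no second moment of $X$ is needed, and the factor $e^{m_1\zeta_2/(2\gamma)}$ in the bounds of \cite{GS} has disappeared. This rate cannot be improved.

\begin{thrm}\label{thrm:opt}
Fix $Z$, and let $\tau$ be any positive function with $\tau(a)\to0$ as $a\downarrow0$. There is a subordinator $\mu$ with $r_0<\infty$ and with all moments finite such that, for every $p\in[1,\infty]$,
$$
\limsup_{a\downarrow0}\frac{\|F_a-F\|_p}{\tau(a)\sqrt a}=\infty .
$$
\end{thrm}

We turn to the rate $a$. The next two theorems do not need infinite divisibility. For $X\ge0$ with distribution $\mu$, let $\rho(\rd x)=x\mu(\rd x)$ and let $\rho'$ be the derivative of $\rho$ on $\R$ in the sense of distributions. Put
$$
N_p=\sup\left\{\left|\rE[X\varphi'(X)]\right|:\varphi\in C_c^\infty,\ \|\varphi\|_q\le1\right\}\in[0,\infty].
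$$
For $p>1$, $N_p$ is finite exactly when $\rho'\in L^p$, and then $N_p=\|\rho'\|_p$. Similarly, $N_1$ is finite exactly when $\rho'$ is a finite signed measure, and then $N_1=\|\rho'\|$. Since $\rho$ vanishes on $(-\infty,0)$, we have $N_p>0$ unless $X=0$ a.s.

\begin{thrm}\label{thrm:iff}
Let $X=X^+$ be any nonnegative random variable, let $X^-=0$, and let $p\in[1,\infty]$. Then
\begin{equation}\label{eq:lower}
\liminf_{a\downarrow0}a^{-1}\|F_a-F\|_p\ge\tfrac12\sigma^2N_p .
\end{equation}
If $N_p<\infty$, then the restriction of $\mu$ to $(0,\infty)$ has a density $f\in L^p$, and for every $a>0$
\begin{equation}\label{eq:upper}
\|F_a-F\|_p\le2\sigma^2\left(N_p+2\|f\|_p\right)a .
\end{equation}
Thus $\|F_a-F\|_p=\mathcal O(a)$ if and only if $N_p<\infty$, and $\|F_a-F\|_p=o(a)$ only if $X=0$ a.s.
\end{thrm}

The criterion is a condition on $(xf(x))'$ alone. It involves neither $Z$ nor any moment of $X$. Under slightly more regularity we can identify the error to first order, also in the bilateral case. Put
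$$
\chi_a(x)=d\left(\frac12-\left\{\frac x{ad}\right\}\right)\ \text{ if }d>0,\qquad\chi_a=0\ \text{ if }d=0 .
$$
This sawtooth plays the same role as in Esseen's expansion for lattice sums \cite{Esseen}.

\begin{thrm}\label{thrm:exact}
Let $p\in[1,\infty]$ and let $X^\pm$ be independent nonnegative random variables. Assume that the measures $\rho_\pm(\rd x)=xP(X^\pm\in\rd x)$ satisfy $\rho_\pm'\in\cB_p$. Then $X=X^+-X^-$ has a density $f\in\cB_p$ on $\R\setminus\{0\}$ and, with
$$
D(x)=\rE\left[\rho_+'(x+X^-)\right]-\rE\left[\rho_-'(X^+-x)\right],
$$
we have
\begin{equation}\label{eq:expansion}
\left\|a^{-1}(F_a-F)-\tfrac12\sigma^2D-\chi_af\right\|_p\to0\quad\text{as }a\downarrow0 .
\end{equation}
Consequently $a^{-1}\|F_a-F\|_p\to c_p$, where $c_\infty=\frac12\sup_x\left(\sigma^2|D(x)|+d\,f(x)\right)$ and, for $p<\infty$,
$$
c_p=\left(\int_\R\int_{-1/2}^{1/2}\left|\tfrac12\sigma^2D(x)+d\,z f(x)\right|^p\rd z\,\rd x\right)^{1/p}.
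$$
\end{thrm}

Our last main result sharpens Theorem 2 of \cite{GS}.

\begin{thrm}\label{thrm:TS}
Let $p\in[1,\infty]$, and let $\mu=\ID_0(M)$ satisfy one of the following.
\begin{enumerate}
\item $\mu=\TS(g,\eta_-,\eta_+)$, and either $m_1<\infty$, or $\alpha p>1$, or $g$ has bounded variation on $(-\infty,-1]$ and on $[1,\infty)$.
\item $\mu$ is self-decomposable, $M\ne0$, and each of $k(0-)$ and $k(0+)$ either is zero or lies in $(1-1/p,\infty]$.
\end{enumerate}
Then Theorem \ref{thrm:exact} applies with $D=(f*k)'$, and
$$
\|F_a-F\|_p\sim c_p\,a\quad\text{as }a\downarrow0,\qquad 0<c_p<\infty .
$$
\end{thrm}

For $p=\infty$, Part 1 covers every TS distribution as defined above, including the stable ones. For $p=1$, Part 2 covers every nondegenerate self-decomposable distribution of the form $\ID_0(M)$.

\section{Poisson Mixtures and Simulation}\label{sec:pois}

Let $Z$ be a Poisson process with rate $1$, so that $\sigma=d=1$. For every TS distribution, Theorem \ref{thrm:TS} gives
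$$
\|F_a-F\|_\infty\sim\frac a2\sup_x\left(|(f*k)'(x)|+f(x)\right).
$$
The cdf of any distribution on $a\mathbb Z$ is constant on each interval $[na,(n+1)a)$. Its Kolmogorov distance from $F$ is therefore at least $\frac12\sup_n\mu([na,(n+1)a))\sim\frac a2\sup f$. So the Poisson mixture is, up to a factor depending on $\mu$, as accurate as any approximation on the same lattice.

This affects the cost of simulation. Algorithm 2 of \cite{GS} generates each side of $Y_a$ as a compound Poisson sum. The expected total number of summands is $\int(1-e^{-|x|/a})M(\rd x)$, which is of order $a^{-\alpha}$ for a TS distribution. A Kolmogorov error of $\delta$ is thus reached with order $\delta^{-\alpha}$ summands, whereas the bound in \cite{GS} calls for order $\delta^{-\alpha(2-\alpha)}$.

There is also a simple non-asymptotic bound. Let $\mu$ be a subordinator with $m_1<\infty$ and $r_1:=\int|s\hat\mu(s)|\rd s<\infty$. By \eqref{eq:sizebias}, $N_\infty\le m_1\|f'\|_\infty\le m_1r_1/(2\pi)$. Then \eqref{eq:upper} gives
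$$
\|F_a-F\|_\infty\le\frac{m_1r_1+2r_0}{\pi}\,a,\qquad a>0 .
$$

\section{Proofs}\label{sec:proofs}

Throughout this section we write
$$
\eps=\sigma^2a,\qquad\Delta_a=F_a-F,\qquad V_a(t)=aZ\big(t/(a\gamma)\big),\qquad W_a(t)=V_a(t)-t .
$$
Then $W_a(t)=aW_1(t/a)$ has mean $0$ and variance $\eps t$. By \eqref{eq:xi},
\begin{equation}\label{eq:Q}
\rE e^{isW_a(t)}=e^{-tQ_a(s)},\qquad Q_a(s)=\tfrac12\eps s^2\,\rE e^{isa\xi}.
\end{equation}
Given $X^\pm$, the difference $Y_a-X$ has mean $0$ and variance $\eps S$, so
\begin{equation}\label{eq:L1}
\|\Delta_a\|_1\le\rE|Y_a-X|\le\sqrt\eps\;\rE\sqrt S .
\end{equation}
We need four lemmas. The first is a form of Dynkin's formula.

\begin{lemma}\label{lem:dynkin}
Let $V$ be a L\'evy process with $\log\rE e^{isV(1)}=ibs-\frac v2s^2\rE e^{is\xi_0}$, where $\xi_0$ is independent of $V$. If $\psi''\in C_c^\infty$, or if $\psi(x)=e^{isx}$, then
$$
\rE\psi(V(t))-\psi(0)=\int_0^t\rE\left[b\psi'(V(r))+\tfrac v2\psi''(V(r)+\xi_0)\right]\rd r .
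$$
In particular,
\begin{equation}\label{eq:dynkin}
\rE\psi(V_a(t))-\psi(t)=\frac\eps2\int_0^t\rE\psi''\big(t+W_a(r)+a\xi\big)\rd r .
\end{equation}
\end{lemma}

\begin{proof}
The formula is immediate for affine functions and for $e^{isx}$. If $\psi''\in C_c^\infty$, then by Fourier inversion $\psi$ is an affine function plus $\int(e^{isx}-1-isx)s^{-2}u(s)\rd s$ for a Schwartz function $u$. The integrand and its first two derivatives in $x$ are bounded by $(1+x^2)|u(s)|$. Since $V$ has finite variance, Fubini's theorem applies. For \eqref{eq:dynkin}, take the process $W_a$ and the function $\psi(t+\cdot)$.
\end{proof}

The second lemma combines an $L^p$ version of Esseen's smoothing argument (see \cite{Bobkov}) with Bernstein's inequality. Let $K(x)=\frac3{8\pi}\big(\frac{\sin(x/4)}{x/4}\big)^4$. This is a symmetric pdf with variance $12$, its Fourier transform vanishes outside $[-1,1]$, and $\int(1+|x|)|K'(x)|\rd x<\infty$. Put $K_h(x)=K(x/h)/h$ and $f_h=\mu*K_h$.

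\begin{lemma}\label{lem:smooth}
Assume that $\Delta_a\in L^1$ and that
\begin{equation}\label{eq:ratio}
\hat\mu_a(s)=\hat\mu(s)\exp\left\{-is\hat\Lambda_1(s)-s^2\hat\Lambda_2(s)\right\}
\end{equation}
for signed measures with $\|\Lambda_1\|\le b_1$ and $\|\Lambda_2\|\le b_2$. Then, for all $h>0$ and $p\in[1,\infty]$,
$$
\tfrac13\|\Delta_a\|_p\le\left(e^{b_1/h}-1\right)h\|f_h\|_p+e^{b_1/h}\left(e^{b_2/h^2}-1\right)h^2\|f_h'\|_p+\omega_p(24h).
$$
\end{lemma}

\begin{proof}
Note that $\|\Delta_a\|_p<\infty$, because $|\Delta_a|\le1$. Let $T$ have pdf $K_h$. By Chebyshev's inequality, $P(|T|>12h)\le1/12$. When $|T|\le12h$, the monotonicity of $F_a$ and $F$ gives
$$
\Delta_a(y)\le\Delta_a(y+12h-T)+F(y+24h)-F(y).
$$
Integrating over this event yields
\begin{align*}
\tfrac{11}{12}\left(\Delta_a(y)\vee0\right)\le{}&|(\Delta_a*K_h)(y+12h)|+\rE\left[|\Delta_a(y+12h-T)|1_{[|T|>12h]}\right]\\
&+F(y+24h)-F(y).
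\end{align*}
Hence $\frac{11}{12}\|\Delta_a\vee0\|_p\le\|\Delta_a*K_h\|_p+\frac1{12}\|\Delta_a\|_p+\omega_p(24h)$. Shifting to the left gives the same bound for the negative part. Adding the two bounds, we get
\begin{equation}\label{eq:esseen}
\|\Delta_a\|_p\le3\|\Delta_a*K_h\|_p+3\omega_p(24h).
\end{equation}

Next,
$$
\Delta_a*K_h=\sum_{m,n\ge0,\ m+n\ge1}\frac1{m!\,n!}\,\Lambda_1^{*m}*\Lambda_2^{*n}*f_h^{(m+2n-1)} .
$$
Indeed, the series converges in $L^1$ and in $L^p$ by Bernstein's inequality, and by \eqref{eq:ratio} both sides have the Fourier transform $\hat K(hs)(\hat\mu_a(s)-\hat\mu(s))/(-is)$. In the terms with $n=0$ use $\|f_h^{(m-1)}\|_p\le h^{1-m}\|f_h\|_p$. In the others use $\|f_h^{(m+2n-1)}\|_p\le h^{2-m-2n}\|f_h'\|_p$. Summing and inserting the result in \eqref{eq:esseen} completes the proof.
\end{proof}

The third lemma is a second-order renewal estimate. The limits in it are of a classical type, and the uniform bound adapts the averaging idea of Lorden \cite{Lorden}. We need this bound to be independent of the process.

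\begin{lemma}\label{lem:renewal}
Let $V$ be as in Lemma \ref{lem:dynkin}, with $b=1$ and $v>0$, and let $d_0$ be its span. The measure $\int_0^\infty P(V(t)+\xi_0\in\cdot\,)\rd t$ has a density $w$ with $0\le w\le4$. Moreover, $w(y)\to0$ as $y\to-\infty$ and $w(y)-\bar w(y)\to0$ as $y\to\infty$, where
$$
\bar w(y)=1+\frac{2d_0}v\left(\frac12-\left\{\frac y{d_0}\right\}\right)\ \text{ if }d_0>0,\qquad\bar w=1\ \text{ if }d_0=0 .
$$
\end{lemma}

\begin{proof}
Let $U=\int_0^\infty P(V(t)\in\cdot\,)\rd t$. Sampling $V$ at the arrival times of an independent Poisson process with rate $1$ gives a random walk whose steps have mean $1$ and span $d_0$. Its renewal measure is $\delta_0+U$, so the renewal theorem applies to $U$. In particular, the measure in the statement is finite on bounded sets. Put $H(y)=U((-\infty,y])$ and $R(y)=H(y)-(y\vee0)$.

\emph{The density.} Take $0\le\varphi\in C_c^\infty$ and $\psi(x)=\int((y-x)\vee0)\varphi(y)\rd y$. Lemma \ref{lem:dynkin} gives
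\begin{align*}
\rE\psi(V(t))-\int(y\vee0)\varphi(y)\rd y={}&-\int\varphi(y)\int_0^tP(V(r)\le y)\rd r\,\rd y\\
&+\frac v2\int_0^t\rE\varphi(V(r)+\xi_0)\rd r .
\end{align*}
Let $\Xi_t=(V(t)-t)^2/t$. As $t\to\infty$ these variables converge in distribution, by the central limit theorem, and they have the same mean $v$ as their limit. So they are uniformly integrable along any sequence $t\to\infty$. For large $t$,
$$
0\le\rE\psi(V(t))\le\|\varphi\|_1\rE\left[|V(t)-t|1_{[|V(t)-t|>t/2]}\right]\le2\|\varphi\|_1\rE\left[\Xi_t1_{[\Xi_t>t/4]}\right]\to0 .
$$
By monotone convergence, $H$ is finite and $w=2R/v$ is the required density. It is right-continuous, hence nonnegative everywhere.

\emph{The bound.} The strong Markov property at the first entrance into $[x,\infty)$ shows that $U([x,x+v])\le H(v)$ for every $x$. Thus $\int_y^{y+v}w\le H(v)$ for every $y$. Since $H$ is nondecreasing, $R(y)\le R(y+x)+x$ for $x\ge0$. Averaging over $x\in[0,v]$ gives
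$$
R(y)\le\frac v2+\frac12\int_y^{y+v}w\le\frac v2+\frac12H(v)=v+\frac12R(v).
$$
Taking $y=v$ gives $R(v)\le2v$. Hence $R\le2v$ and $w\le4$.

\emph{The limits.} As $y\to-\infty$ we have $R(y)=H(y)\to0$. Suppose that $d_0=0$ and let $y\to\infty$. The renewal theorem gives $R(y+x)-R(y)\to0$ for each $x\geq0$. With dominated convergence it also gives $\int_y^{y+1}w=\rE\,U([y-\xi_0,y+1-\xi_0])\to1$. Since $w$ is bounded, it follows that $w(y)\to1$. If $d_0>0$, the same argument shows that the average of $w$ over $[nd_0,(n+1)d_0)$ tends to $1$. For $n\ge0$, $w$ is affine with slope $-2/v$ on this interval, which gives the claim.
\end{proof}

For $\theta\in(0,1]$ define
$$
B_{a,\theta}\varphi(t)=\rE\varphi\big(t+W_a(\theta t)+a\xi\big),\qquad t>0 .
$$
Let $A_{a,\theta}$ be the adjoint operator, so that $\int_\R\varphi\,A_{a,\theta}u=\int_0^\infty u\,B_{a,\theta}\varphi$.

\begin{lemma}\label{lem:op}
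Let $p\in[1,\infty]$.
\begin{enumerate}
\item For all $a$ and $\theta$ we have $\|B_{a,\theta}\varphi\|_{L^q(0,\infty)}\le4\|\varphi\|_q$ and $\|A_{a,\theta}u\|_p\le4\|u\|_p$.
\item Let $u\in\cB_p$ vanish on $(-\infty,0]$. As $a\downarrow0$,
$$
\left\|A_{a,1}u-\left(1+2\sigma^{-2}\chi_a\right)u\right\|_p\to0,
$$
and $\|A_{a,\theta}u-u\|_p\to0$ for all $\theta\in(0,1)$ with at most one exception.
\end{enumerate}
\end{lemma}

\begin{proof}
The process $V^\theta(t)=t+W_1(\theta t)$ satisfies the assumptions of Lemma \ref{lem:renewal} with $v=\theta\sigma^2$ and $\xi_0=\xi$. Let $w$ and $\bar w$ be the corresponding functions. Since $t+W_a(\theta t)=aV^\theta(t/a)$,
$$
\int_0^\infty B_{a,\theta}\varphi(t)\rd t=\int\varphi(y)w(y/a)\rd y,\qquad\varphi\ge0 .
$$
Part 1 follows from $w\le4$, Jensen's inequality and duality.

The span of $V^1$ is $d$, so for $\theta=1$ we have $\bar w(\cdot/a)=1+2\sigma^{-2}\chi_a$. If $V^\theta$ has a positive span, then $W_1(t)+t/\theta$ has piecewise constant paths. This can happen for at most one $\theta$, and for the other values $\bar w=1$. It therefore suffices to prove, for fixed $\theta$, that
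$$
\mathcal R_au:=A_{a,\theta}u-\bar w(\cdot/a)u\to0\quad\text{in }L^p .
$$
The operators $\mathcal R_a$ have norm at most $8$.

For $T\ge0$, independence of increments gives
$$
A_{a,\theta}1_{[T,\infty)}(y)=\rE\,w\big(y/a-V^\theta(T/a)\big).
$$
Here $aV^\theta(T/a)\to T$ in probability, and $\bar w(y/a-V^\theta(T/a))=\bar w(y/a)$ a.s.\ by periodicity. By Lemma \ref{lem:renewal}, $\mathcal R_a1_{[T,\infty)}$ is bounded by $4$ in absolute value and tends to $0$ uniformly outside every neighborhood of $T$.

Now let $u$ be a step function with compact support in $[0,\infty)$. Then $\limsup\|\mathcal R_au\|_\infty$ is at most $4$ times the largest jump of $u$. A function in $C_0$ that vanishes on $(-\infty,0]$ is a uniform limit of such step functions whose jumps tend to $0$. This settles the case $p=\infty$.

For the same step function $u$, we have $\mathcal R_au\to0$ boundedly and a.e. Further, the integral of $A_{a,\theta}|u|$ outside a neighborhood of the support of $u$ tends to $0$, because $W_a(\theta t)+a\xi\to0$ in probability. So $\mathcal R_au\to0$ in $L^1$, and hence in $L^p$ for every $p<\infty$. Step functions are dense, which completes the proof.
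\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm:gen}]
We may assume that $M\ne0$. Conditioning on $X^\pm$ shows that $\hat\mu_a(s)/\hat\mu(s)$ is the exponential of
$$
\int_0^\infty\left(\rE e^{isV_a(x)}-e^{isx}\right)M^+(\rd x)+\int_0^\infty\left(\rE e^{-isV_a(x)}-e^{-isx}\right)M^-(\rd x).
$$
The difference $\rE e^{isV_a(x)}-e^{isx}$ can be written in two ways. It is $-is$ times the Fourier transform of $y\mapsto P(V_a(x)\le y)-1_{[x\le y]}$, a function with $L^1$ norm $\rE|W_a(x)|\le\sqrt{\eps x}$. By \eqref{eq:dynkin}, it is also $-s^2$ times the Fourier transform of a positive measure with mass $\eps x/2$. Fix $L\in[0,\infty)$. Use the first form for $x>L$ and the second for $x\le L$, and treat $M^-$ by reflection. This gives \eqref{eq:ratio} with
$$
b_1=\sqrt\eps\int_{|x|>L}|x|^{1/2}M(\rd x),\qquad b_2=\frac\eps2\int_{|x|\le L}|x|M(\rd x).
$$
By \eqref{eq:L1}, Lemma \ref{lem:smooth} applies.

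To choose $L$, let $\Phi(\lambda)=\int(1\wedge\lambda|x|)M(\rd x)$. Since $1-e^{-x}\ge(1\wedge x)/2$ for $x\ge0$,
$$
\rE\sqrt S=\frac1{2\sqrt\pi}\int_0^\infty\left(1-\rE e^{-\lambda S}\right)\lambda^{-3/2}\rd\lambda\ge\frac1{8\sqrt\pi}\int_0^\infty\left(1\wedge\Phi(\lambda)\right)\lambda^{-3/2}\rd\lambda .
$$
Choose $L$ with $\Phi(1/L)=1$, or $L=0$ if $\Phi<1$ everywhere. Then $\int_{|x|\le L}|x|M(\rd x)\le L$. In the last integral of the display, the range $\lambda>1/L$ contributes $2\sqrt L$. The range $\lambda<1/L$ contributes at least
$$
\int_{|x|>L}\int_0^{1/|x|}|x|\lambda^{-1/2}\rd\lambda\,M(\rd x)=2\int_{|x|>L}|x|^{1/2}M(\rd x).
$$
So, with $h=\sqrt\eps\,\rE\sqrt S$, both $b_1/h$ and $b_2/h^2$ are bounded by absolute constants. Also $hf_h(y)=\int(F(y-hx)-F(y))K'(x)\rd x$. Together with Bernstein's inequality and $\omega_p(h|x|)\le(1+|x|)\omega_p(h)$, this gives
$$
h^2\|f_h'\|_p\le h\|f_h\|_p\le\omega_p(h)\int(1+|x|)|K'(x)|\rd x .
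$$
The first claim now follows from Lemma \ref{lem:smooth}.

Next let $\mu$ have a pdf $f\in\cB_p$. Then $\|f_h\|_p\le\|f\|_p$ and, as $h\downarrow0$,
$$
h\|f_h'\|_p\le\int\|f(\cdot-hx)-f\|_p|K'(x)|\rd x\to0 .
$$
This time fix arbitrary $L,\delta>0$ and take $h=\delta\sqrt\eps$. Then $b_1/h$ and $b_2/h^2$ do not depend on $a$, and Lemma \ref{lem:smooth} gives
$$
\limsup_{a\downarrow0}\frac{\|\Delta_a\|_p}{\sqrt\eps}\le3\delta\|f\|_p\left(\exp\left\{\frac1\delta\int_{|x|>L}|x|^{1/2}M(\rd x)\right\}+23\right).
$$
Let $L\to\infty$ and then $\delta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm:opt}]
Choose integers $0=n_0<n_1<\cdots$ growing so fast that, with $T_j=2\pi2^{n_j}$ and $a_j=2/(\sigma T_j)^2$, we have $\tau(a_j)\le e^{-8j}$ for $j\ge1$. Let
$$
M=\sum_{n\ge1}\lambda_n\delta_{2^{-n}},\qquad\lambda_n=j+n-n_j\ \text{ for }n_j<n\le n_{j+1},\ j\ge0 .
$$
Then $\sum_ne^{-\lambda_n}<\infty$. Since $n_j-j$ is nondecreasing, $\lambda_{n_j+l}\le j+l$ for all $j\ge0$ and $l\ge1$. In particular $\lambda_n\le n$, so $\mu=\ID_0(M)$ is a subordinator. It has all moments because $M$ has bounded support.

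We first check that $r_0<\infty$. For each $n\ge0$,
$$
|\hat\mu(s)|\le P_n(s):=\prod_{l=1}^n\exp\left\{-\lambda_l\left(1-\cos(2^{-l}s)\right)\right\}.
$$
The shift $s\mapsto s+\pi2^n$ preserves $P_{n-1}$ and changes the sign of $\cos(2^{-n}s)$. Hence
$$
\int_0^{2\pi2^n}P_n\le\left(1+e^{-\lambda_n}\right)\int_0^{2\pi2^{n-1}}P_{n-1},
$$
and $r_0\le4\pi\prod_n(1+e^{-\lambda_n})<\infty$. On the other hand, $1-\cos x\le x^2/2$ gives
\begin{equation}\label{eq:peak}
|\hat\mu(T_j)|\ge\exp\Big\{-2\pi^2\sum_{l\ge1}(j+l)4^{-l}\Big\}\ge e^{-7j-9}.
\end{equation}

By \eqref{eq:Q}, $Q_{a_j}(T_j+z)\to1$ uniformly in $|z|\le1$, and
$$
\frac{\hat\mu_{a_j}(T_j+z)}{\hat\mu(T_j)}=\exp\Big\{\sum_{n\ge1}\lambda_ne^{iT_j2^{-n}}\left(e^{2^{-n}(iz-Q_{a_j}(T_j+z))}-1\right)\Big\}.
$$
The terms are uniformly $\mathcal O(n2^{-n})$, and $e^{iT_j2^{-n}}=1$ for $n\le n_j$. So this ratio tends to $\rE e^{(iz-1)X}$, uniformly in $|z|\le1$. In the same way $\hat\mu(T_j+z)/\hat\mu(T_j)\to\rE e^{izX}$. Since $-is\hat\Delta_a(s)=\hat\mu_a(s)-\hat\mu(s)$, we get, uniformly in $|z|\le1$,
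$$
\frac{-iT_j\hat\Delta_{a_j}(T_j+z)}{\hat\mu(T_j)}\to J(z):=\rE\left[e^{izX}\left(e^{-X}-1\right)\right].
$$
As $J$ is continuous and $J(0)<0$, there is a $\varphi\in C_c^\infty$ supported in $[-1,1]$ with $\int J\varphi\ne0$. By H\"older's inequality,
$$
\left|\int\hat\Delta_{a_j}(T_j+z)\varphi(z)\rd z\right|=\left|\int\Delta_{a_j}(x)e^{iT_jx}\hat\varphi(x)\rd x\right|\le\|\Delta_{a_j}\|_p\|\hat\varphi\|_q .
$$
With \eqref{eq:peak}, this gives a $c>0$ such that $\|\Delta_{a_j}\|_p\ge ce^{-7j}\sqrt{a_j}\ge ce^j\tau(a_j)\sqrt{a_j}$ for all large $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm:iff}]
Let $\varphi\in C_c^\infty$ be supported in $[-b,b]$, and let $\psi(x)=\int_{-\infty}^x\varphi$. Then
\begin{equation}\label{eq:dual}
\int\varphi\,\Delta_a=-\int_{(0,\infty)}\big(\rE\psi(V_a(t))-\psi(t)\big)\mu(\rd t).
\end{equation}
By \eqref{eq:dynkin}, $\eps^{-1}(\rE\psi(V_a(t))-\psi(t))\to t\varphi'(t)/2$ for each $t$. For $t\le2b$ this quantity is bounded by $b\|\varphi'\|_\infty$. For $t>2b$ it is bounded by $\eps^{-1}\|\varphi\|_1P(|W_a(t)|>t/2)\le2\|\varphi\|_1/b$. Dominated convergence gives
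$$
\eps^{-1}\int\varphi\,\Delta_a\to-\tfrac12\rE[X\varphi'(X)],
$$
and \eqref{eq:lower} follows from H\"older's inequality. This is the usual duality argument of saturation theory; see \cite{DL}.

Now let $N_p<\infty$. Then $\rho$ has the density $\rho(t)=\rho'([0,t])$, so $\mu$ has the density $f(t)=\rho(t)/t$ on $(0,\infty)$. We have $\|f\|_1\le1$, and for $p>1$ Hardy's inequality gives $\|f\|_p\le qN_p$. Since $f$ is integrable,
\begin{equation}\label{eq:bdry}
\rho(0+)=0\qquad\text{and}\qquad\liminf_{t\to\infty}\rho(t)=0 .
\end{equation}
Put
$$
G(t)=\int_0^t\rE\varphi\big(t+W_a(r)+a\xi\big)\rd r=t\int_0^1B_{a,\theta}\varphi(t)\rd\theta .
$$
Differentiating the first expression and using \eqref{eq:dynkin}, we find that
$$
\rE\psi(V_a(t))-\psi(t)=\frac\eps2\big(G'(t)-B_{a,1}\varphi(t)\big).
$$
In particular $G'$ is bounded. Insert this in \eqref{eq:dual} and integrate $\int G'f$ by parts on compact subintervals of $(0,\infty)$. The boundary terms satisfy $|G(t)f(t)|\le\|\varphi\|_\infty\rho(t)$, so by \eqref{eq:bdry} they vanish along suitable sequences of endpoints. Also $t\,\rd f(t)=\rho'(\rd t)-f(t)\rd t$. We obtain the exact formula
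\begin{equation}\label{eq:identity}
\int\varphi\,\Delta_a=\frac\eps2\left(\int_0^\infty f\,B_{a,1}\varphi+\int_0^1\int_0^\infty B_{a,\theta}\varphi(t)\big(\rho'(\rd t)-f(t)\rd t\big)\rd\theta\right).
\end{equation}
For $p>1$ we apply Part 1 of Lemma \ref{lem:op}, and for $p=1$ the pointwise bound $|B_{a,\theta}\varphi|\le\|\varphi\|_\infty$. This shows that the integrals converge absolutely and that
$$
\left|\int\varphi\,\Delta_a\right|\le2\eps\left(N_p+2\|f\|_p\right)\|\varphi\|_q .
$$
Taking the supremum over $\varphi$ gives \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm:exact}]
The densities $f_\pm(t)=t^{-1}\int_0^t\rho_\pm'$ of $X^\pm$ on $(0,\infty)$, extended by zero, belong to $\cB_p$. For $p<\infty$ this was shown above. For $p=\infty$ it holds because $\rho'_\pm\in C_0$ vanishes on $(-\infty,0]$.

Let $Y^\pm=aZ^\pm(X^\pm/(a\gamma))$, and let $\Delta_a^\pm$ be the cdf of $Y^\pm$ minus that of $X^\pm$. Formula \eqref{eq:identity} says that
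$$
a^{-1}\Delta_a^\pm=\frac{\sigma^2}2\left(A_{a,1}f_\pm+\int_0^1A_{a,\theta}(\rho_\pm'-f_\pm)\rd\theta\right).
$$
By Lemma \ref{lem:op} and dominated convergence in $\theta$,
\begin{equation}\label{eq:oneside}
a^{-1}\Delta_a^\pm=\tfrac12\sigma^2\rho_\pm'+\chi_af_\pm+o(1).
\end{equation}
Here and below $o(1)$ refers to the $L^p$ norm. Replacing first $Y^+$ by $X^+$ and then $Y^-$ by $X^-$, we get
$$
\Delta_a(y)=\rE\Delta_a^+(y+Y^-)-\rE\Delta_a^-(X^+-y)\quad\text{for a.e. }y .
$$

We insert \eqref{eq:oneside} in both terms. By periodicity, $\chi_a(y+Y^-)=\chi_a(y)$ a.s. Further, $Y^-\to X^-$ in probability and translation is continuous in $\cB_p$. So
$$
a^{-1}\rE\Delta_a^+(y+Y^-)=\tfrac12\sigma^2\rE\rho_+'(y+X^-)+\chi_a(y)\rE f_+(y+X^-)+o(1).
$$
Since $\chi_a(-y)=-\chi_a(y)$ a.e.,
\begin{align*}
-a^{-1}\rE\Delta_a^-(X^+-y)={}&-\tfrac12\sigma^2\rE\rho_-'(X^+-y)+\chi_a(y)P(X^+=0)f_-(-y)\\
&-\int f_+(t)f_-(t-y)\chi_a(t-y)\rd t+o(1).
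\end{align*}
The last integral is $o(1)$. Indeed, by Young's inequality we may approximate $f_+$ in $L^1$ and $f_-$ in $\cB_p$ by functions in $C_c^\infty$. For such functions we integrate by parts and use the fact that $\chi_a$ has a primitive of size $\mathcal O(a)$. Finally,
$$
f(y)=\rE f_+(y+X^-)+P(X^+=0)f_-(-y)
$$
is the density of $X$ on $\R\setminus\{0\}$. This proves \eqref{eq:expansion}.

For $u_1,u_2\in C_c^\infty$, splitting $\R$ into periods of $\chi_a$ shows that $\|u_1+\chi_au_2\|_p$ tends to the norm of $u_1(x)+d\,zu_2(x)$ in $L^p(\R\times[-\frac12,\frac12])$. By density this extends to $u_1,u_2\in\cB_p$, which gives the value of $c_p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm:TS}]
We show that $\rho_+'\in\cB_p$; the proof for $\rho_-'$ is the same. We may assume that $k_+:=k1_{(0,\infty)}$ is not a.e.\ zero. Then $\beta:=k(0+)\in(0,\infty]$, the measure $M^+$ is infinite, and $P(X^+=0)=0$. By \eqref{eq:sizebias}, $X^+$ has a pdf $f_+$ and
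\begin{equation}\label{eq:rhok}
\rho_+(x)=xf_+(x)=(f_+*k_+)(x).
\end{equation}
Let $\mu_0$ be the subordinator whose L\'evy measure is the restriction of $M^+$ to $(0,1]$. It is a convolution factor of the distribution of $X^+$. If $0<\beta'<\beta$, then $k\ge\beta'$ on some interval $(0,\delta)$. The integrals $\int_0^\delta(1-\cos sx)x^{-1}\rd x$ and $\int_0^\delta(1-e^{-sx})x^{-1}\rd x$ both equal $\log s+\mathcal O(1)$ as $s\to\infty$. Hence
\begin{equation}\label{eq:decay}
|\hat\mu_0(s)|=\mathcal O(s^{-\beta'})\quad\text{and}\quad\rE e^{-sX^+}=\mathcal O(s^{-\beta'})\quad\text{as }s\to\infty .
\end{equation}

First let $\beta=\infty$, which includes the TS case. All derivatives of $\log\hat\mu_0$ of order at least one are bounded, so by \eqref{eq:decay} $\mu_0$ has a Schwartz density. Therefore $f_+$ and $f_+'$ lie in $L^1\cap C_0$. Write $k_+=k_0+k_1$ with $k_0=k1_{(0,1]}$. As $k_0\in L^1$, we have $f_+'*k_0\in\cB_p$. The function $k_1$ is bounded and tends to $0$ at infinity. In the TS case with $m_1<\infty$ or $\alpha p>1$, it belongs to $L^p$, and so $f_+'*k_1\in\cB_p$. In the remaining cases it has bounded variation, and so $(f_+*k_1)'=f_+*\rd k_1\in\cB_p$. Thus $\rho_+'\in\cB_p$.

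Now let $\beta<\infty$, so that we are in Part 2. Then $k_+$ has bounded variation on $\R$ and $\rho_+'=f_+*\rd k_+$. It suffices to show that $f_+\in\cB_p$, which is clear for $p=1$. Otherwise choose $\beta'\in(1-1/p,\beta)$. For $p=\infty$, the function $\hat\mu_0$ is integrable, so $f_+\in C_0$. For $1<p<\infty$, \eqref{eq:rhok} and \eqref{eq:decay} give
$$
xf_+(x)\le\beta P(X^+\le x)\le\beta\left(1\wedge e\,\rE e^{-X^+/x}\right)\le\mathrm{const}\cdot\left(1\wedge x^{\beta'}\right),
$$
so $f_+\in L^p$.

Theorem \ref{thrm:exact} therefore applies. Since $M$ is infinite, $f$ is the pdf of $\mu$. As $k\in L^1+L^\infty$, \eqref{eq:rhok} and its analogue for $X^-$ give $D=(f*k)'$. By Jensen's inequality $c_p\ge\frac12\sigma^2\|D\|_p$, so it remains to exclude $D=0$. In that case $f*(k*\varphi')=0$ for every $\varphi\in C_c^\infty$. The function $k*\varphi'$ is bounded and $\hat f=\hat\mu$ has no zeros, so $k*\varphi'=0$ by Wiener's theorem. Hence $k$ is a.e.\ constant. The constant is $0$ because $\int_{|x|>1}k(x)|x|^{-1}\rd x<\infty$, and this contradicts $M\ne0$.
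\end{proof}

\section{Extensions}\label{sec:ext}

We close with two situations in which $r_0$ may be infinite.

\subsection{Distributions with Atoms}

Without assuming $r_0<\infty$, Section 7.1 of \cite{GS} obtains the rate $a^{2/(5p)}$ for $p\in[1,2)$ and asks whether the loss relative to $a^{1/(2p)}$ is real. It is not. Already \eqref{eq:L1} gives $\|F_a-F\|_p=\mathcal O(a^{1/(2p)})$ for all $p<\infty$ whenever $\mu=\ID_0(M)$ and $\rE|X|^{1/2}<\infty$.

This order is attained when $\mu$ is the Poisson distribution with mean $1$. In that case the central limit theorem gives $\Delta_a(1+y\sqrt\eps)\to e^{-1}(P(\mathcal N\le y)-1_{[y\ge0]})$, where $\mathcal N$ is standard normal, and Fatou's lemma gives the lower bound. So for $p>1$ the rate $a^{1/2}$ does require some regularity of $\mu$.

\subsection{Self-Decomposable Subordinators with Unbounded Densities}

For $p>1$, Theorem \ref{thrm:TS} leaves out self-decomposable subordinators with $0<k(0+)\le1-1/p$. For these, the scale $\sqrt a$ in Theorem \ref{thrm:gen} can be replaced by $a$.

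\begin{prop}
Let $\mu$ be a self-decomposable subordinator with $\beta=k(0+)\in(0,\infty)$. For all $p\in[1,\infty]$ and $a>0$,
$$
\|F_a-F\|_p\le C(1+\beta)\,\omega_p(\sigma^2a),
$$
where $C$ is an absolute constant. If $d>0$, then also $\|F_a-F\|_\infty\ge\frac14\omega_\infty(ad)$.
\end{prop}

\begin{proof}
Let $I_h$ be the uniform pdf on $[-h,h]$, and let $\varphi\in C_c^\infty$. For $r\in[0,\eps]$, the variable $r+W_a(\theta r)$ has second moment at most $2\eps^2$. So it lies in $[-2\eps,2\eps]$ with probability at least $1/2$. Since $I_\eps(x)\le3I_{3\eps}(x+z)$ for $|z|\le2\eps$, independence of increments gives
$$
|B_{a,\theta}(I_\eps*\varphi)(t)|\le6B_{a,\theta}(I_{3\eps}*|\varphi|)(t+r).
$$
Average over $r\in[0,\eps]$ and apply Part 1 of Lemma \ref{lem:op}. For $u\ge0$ supported in $[0,\infty)$ this yields
$$
\int_0^\infty u\,|B_{a,\theta}(I_\eps*\varphi)|\le48\|I_\eps*u\|_p\|\varphi\|_q .
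$$
We have $\rho'=f*\rd k_+\in L^1$ with $\|\rd k_+\|=2\beta$, and $\|I_\eps*f\|_p=\omega_p(2\eps)/(2\eps)$. Applying \eqref{eq:identity} to $I_\eps*\varphi$ therefore gives $\|I_\eps*\Delta_a\|_p\le24(1+\beta)\omega_p(2\eps)$. By monotonicity,
$$
\Delta_a(y)\le(I_\eps*\Delta_a)(y+\eps)+F(y+2\eps)-F(y),
$$
and there is a symmetric lower bound. Hence $\|\Delta_a\|_p\le2\|I_\eps*\Delta_a\|_p+2\omega_p(2\eps)$, which proves the first claim.

If $d>0$, then $F_a$ is constant on each interval $[nad,(n+1)ad)$. As $F$ is continuous, each such interval has $\mu$-measure at most $2\|\Delta_a\|_\infty$. An interval of length $ad$ meets at most two of them, which proves the second claim.
\end{proof}

Combining this with Theorem \ref{thrm:TS}, the Poisson mixture of any nondegenerate self-decomposable subordinator has a Kolmogorov error of exact order $\sup_x\mu([x,x+a])$ as $a\downarrow0$. For gamma distributions this is the order $a^{\beta\wedge1}$ found in \cite{AC94}. For bilateral distributions, we do not know a necessary and sufficient condition for the rate $\mathcal O(a)$.

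\begin{thebibliography}{99}
\bibitem{AC93} J.~A. Adell and J. de la Cal (1993). On the uniform convergence of normalized Poisson mixtures to their mixing distribution. \emph{Statist. Probab. Lett.} 18, 227--232.
\bibitem{AC94} J.~A. Adell and J. de la Cal (1994). Approximating gamma distributions by normalized negative binomial distributions. \emph{J. Appl. Probab.} 31, 391--400.
\bibitem{AH} B. Arras and C. Houdr\'e (2019). \emph{On Stein's Method for Infinitely Divisible Laws with Finite First Moment}. Springer.
\bibitem{Boas} R.~P. Boas (1954). \emph{Entire Functions}. Academic Press.
\bibitem{Bobkov} S.~G. Bobkov (2016). Proximity of probability distributions in terms of Fourier--Stieltjes transforms. \emph{Russian Math. Surveys} 71, 1021--1079.
\bibitem{DL} R.~A. DeVore and G.~G. Lorentz (1993). \emph{Constructive Approximation}. Springer.
\bibitem{Esseen} C.-G. Esseen (1945). Fourier analysis of distribution functions. \emph{Acta Math.} 77, 1--125.
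\bibitem{Feller} W. Feller (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.
\bibitem{GR} L. Goldstein and G. Reinert (1997). Stein's method and the zero bias transformation with application to simple random sampling. \emph{Ann. Appl. Probab.} 7, 935--952.
\bibitem{GS} M. Grabchak and S. Saba (2024). On approximations of subordinators in $L^p$ and the simulation of tempered stable distributions. arXiv:2409.09909.
\bibitem{KS} V. Korolev and I. Shevtsova (2009). An improvement of the Berry--Esseen inequality with applications to Poisson and mixed Poisson random sums. arXiv:0912.2795.
\bibitem{KZ} V. Korolev and A. Zeifman (2020). Bounds for convergence rate in laws of large numbers for mixed Poisson random sums. arXiv:2003.12495.
\bibitem{Lorden} G. Lorden (1970). On excess over the boundary. \emph{Ann. Math. Statist.} 41, 520--527.
\bibitem{Rudin} W. Rudin (1991). \emph{Functional Analysis}, 2nd ed. McGraw-Hill.
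\bibitem{San08} C. Sang\"uesa (2008). Error bounds in approximations of random sums using gamma-type operators. \emph{Insurance Math. Econom.} 42, 484--491.
\bibitem{San10} C. Sang\"uesa (2010). Uniform error bounds for a continuous approximation of non-negative random variables. \emph{Bernoulli} 16, 561--584.
\bibitem{Sato} K. Sato (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.
\bibitem{ST} I. Shevtsova and M. Tselishchev (2021). On the accuracy of the generalized gamma approximation to generalized negative binomial random sums. \emph{Mathematics} 9, 1571.
\bibitem{Spitzer} F. Spitzer (1976). \emph{Principles of Random Walk}, 2nd ed. Springer.
\end{thebibliography}

\end{document}
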